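\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\sV}{\mathsf V}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}

\title{\Large\bfseries The Least Price of Self-Calibration:\\
Exact Budgets and the Sharp Trade-off Surface\\ for General Adaptive Monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor that moves its threshold to hold a false-alarm rate also absorbs
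the faults it should report. Atarmla (2026) computed this cost for the online
quantile tracker. That paper conjectured an exact trade-off, for general
monitors, between the false-alarm guarantee, the evidence budget, the
fluctuation of the alarm count and the blind set. We give the conjecture a
precise form and prove it. First, we sharpen the budget identity. After one
random draw of the initial threshold, a fault that settles at any real height
$\delta$ yields a mean excess of exactly $\delta/\eta$ alarms on almost every
noise path, where $\eta$ is the gain. The noise may be dependent. Second,
every time-invariant threshold monitor with bounded fluctuation obeys a
nonasymptotic inequality between its calibration error, its fluctuation and
its step response. Third, as the calibration error tends to zero, this
inequality is the only constraint: trackers with a finite-memory filter
realize every response it allows. For speed-bounded drift we obtain the whole
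attainable region in closed form. The last two results hold for i.i.d.\ noise
with a positive density and finite Fisher information, and the region depends
on the noise through a single number. The plain tracker is one endpoint of
the optimal curve. For Gaussian noise at level $0.1$ and equal calibration
error, $4.8\%$ more count variance buys tolerance of drifts $44\%$ faster,
and the best possible factor is $3.29$.
\end{abstract}

\section{Introduction}

A monitor that never learns which of its alarms were correct can still
control how often it raises them. The online quantile tracker does so with
the update $q_{t+1}=q_t+\eta(e_t-\alpha)$, where $q_t$ is the threshold,
$e_t$ the alarm indicator and $\alpha$ the target level
\cite{gibbs2021,pid2023}. Atarmla \cite{atarmla2026} worked out what this
update costs. Under i.i.d.\ noise, a step of height $\delta$ adds
$\delta/\eta$ alarms, up to an error below one that vanishes when
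$\delta\in\eta\mathbb Z$. The alarm count over a window has bounded variance.
Drifts of speed $\varepsilon\eta$ move the long-run alarm rate by at most
$\varepsilon$, and a rule that must accept them is blind to faults of twice
that speed.

These laws concern one algorithm with one parameter. They do not say which
costs belong to the tracker and which belong to self-calibration itself. The
last section of \cite{atarmla2026} conjectures a ``law of adaptive
surveillance'': an exact surface relating these costs over general monitors,
with monitors that attain it. The conjecture is informal, so we fix a
definition of each cost. We then determine the surface in the small-gain
regime, the regime in which \cite{atarmla2026} derives its fluctuation
constant.

We make five contributions.

\begin{enumerate}[leftmargin=1.6em, itemsep=0.15em]
\item \textbf{An exact budget at every height.} A randomly started tracker is
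a random rounding of a monotone recursion (Lemma~\ref{lem:round}). This
removes the lattice condition, the independence of the noise and the step
shape from the budget identity, and extends it to filtered trackers
(Theorem~\ref{thm:budget}).
\item \textbf{An inequality for all monitors.} Calibration error, fluctuation
and step response satisfy an uncertainty relation, with no linearity, Markov
or continuity assumption on the monitor (Theorem~\ref{thm:uncert}).
\item \textbf{The law of adaptive surveillance.} In the limit, a response is
possible if and only if it satisfies that relation
(Theorem~\ref{thm:law}).
\item \textbf{The surface in closed form.} Our main result,
Theorem~\ref{thm:surface}, gives all attainable combinations of fluctuation,
budget and tolerated speed at a given calibration error. It also identifies
the response that an optimal monitor must have.
\item \textbf{Power up to the frontier.} Every fault faster than twice the
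tolerated speed can be detected (Proposition~\ref{prop:frontier}). This
elementary fact answers a second question of \cite{atarmla2026}.
\end{enumerate}

Section~\ref{sec:setting} defines the monitors and their costs.
Section~\ref{sec:identities} proves the identities and the inequality, and
Section~\ref{sec:surface} derives the surface, which
Section~\ref{sec:numbers} evaluates. Earlier work and limitations are in
Sections~\ref{sec:related} and~\ref{sec:discussion}.

\section{Setting}\label{sec:setting}

Time runs over $\mathbb Z$. The scores are $s_t=\xi_t+\mu_t+\theta_t$, with
noise $\xi$, drift $\mu$ and fault $\theta$. Drifts and faults are
deterministic and vanish for $t\le0$. We write $\Delta\mu_t=\mu_t-\mu_{t-1}$
and $\D_v=\{\mu:\sup_t|\Delta\mu_t|\le v\}$. Expectations are under the null
$\mu=\theta=0$ unless we say otherwise.

Except in Lemma~\ref{lem:merge} and Theorem~\ref{thm:budget}, which need
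less, the noise is i.i.d.\ with a positive, absolutely continuous density $f$
and survival function $\bar F$. The Fisher information $I=\E\psi(\xi_t)^2$,
where $\psi=-f'/f$, is finite. Hence $f'$ is integrable and $f$ is bounded.
No moment of $\xi_t$ is assumed. We translate the scores so that
$\bar F(0)=\alpha\in(0,1)$, and set
\[
f_0=f(0),\qquad \sigma^2=\alpha(1-\alpha),\qquad
\kappa=\frac{f_0^2}{I\sigma^2}.
\]
Since $f_0=\E[(\one\{\xi_t>0\}-\alpha)\psi(\xi_t)]$, we have $0<\kappa\le1$.
The number $\kappa$ is the share of the information in a score that survives
in its alarm bit.

A \emph{monitor} raises the alarm $e_t=\one\{s_t>q_t\}$, where
\[
q_t=\mathcal Q(U_t;s_{t-1},s_{t-2},\dots)\in[-\infty,\infty].
\]
Here $\mathcal Q$ is any measurable map, which may depend on $f$, and $(U_t)$
is any stationary process independent of the noise. Let $p_t=\bar F(q_t)$ be
the conditional false-alarm probability, and let
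$E_{[1,L]}=\sum_{t=1}^L(e_t-\alpha)$. We attach four numbers to a monitor.

\begin{itemize}[leftmargin=1.6em, itemsep=0.15em]
\item The \emph{calibration error} is $J=\E(p_t-\alpha)^2$.
\item The \emph{fluctuation} is $V=\limsup_{L\to\infty}\E E_{[1,L]}^2$. The
monitor is \emph{self-calibrating} if $V<\infty$. Its certificate, the alarm
rate over $L$ steps, then has mean $\alpha$ and standard deviation at most
$(\sqrt V+o(1))/L$.
\item The \emph{drift sensitivity} is
$A=\limsup_{v\downarrow0}\varepsilon(v)/v$, where
\[
\varepsilon(v)=\sup_t\sup_{\mu\in\D_v}\big|\Pr\nolimits_\mu(e_t=1)-\alpha\big|.
\]
At a small resolution $\varepsilon$, the monitor tolerates speed
$\varepsilon/A$ to first order. The blind set this manufactures is the class
of faults of speed $2\varepsilon/A$ (Section~\ref{sec:surface}).
\item The \emph{evidence budget} is $B=\sum_{k\ge0}h_k$. The \emph{step
response} $h_k$ is the derivative at $\delta=0$ of $\Pr(e_{k+1}=1)$ under the
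fault $\delta\one\{t\ge1\}$. The series converges absolutely when $A<\infty$
(Lemma~\ref{lem:resp}).
\end{itemize}

The optimal monitors will be \emph{filtered trackers}:
\begin{equation}\label{eq:filtered}
q_t=x_t+Y_t,\qquad Y_t=\Gamma(s_{t-1},\dots,s_{t-M}),\qquad
x_{t+1}=x_t+\eta(e_t-\alpha).
\end{equation}
The filter $\Gamma$ is Lipschitz, and adding $\delta$ to all its arguments
adds $W\delta$ to its value, for a constant $W$. The plain tracker is
$\Gamma=0$. In general $x$ is a plain tracker run on $z_t=s_t-Y_t$, so the
usual long-run guarantee on bounded adversarial streams is kept. In the
language of \cite{pid2023}, $Y_t$ is a scorecaster.

\section{Accounting, evidence and fluctuation beyond the tracker}
\label{sec:identities}

Write $[y]_\eta=\min(\max(y,0),\eta)$ and consider the recursion
\begin{equation}\label{eq:anchor}
a_{t+1}=a_t+[z_t-a_t]_\eta-\eta\alpha .
\end{equation}
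The right side is nondecreasing and $1$-Lipschitz in each of $a_t$ and $z_t$.
It commutes with a common translation of the two.

\begin{lemma}[rounding]\label{lem:round}
Fix any stream. If $x_1\in[a_1,a_1+\eta)$, then $x_t\in[a_t,a_t+\eta)$ for
all $t\ge1$. If $x_1$ is uniform on its interval, so is every $x_t$, and the
alarm probability at time $t$ is $[z_t-a_t]_\eta/\eta$.
\end{lemma}
\begin{proof}
The map $x\mapsto x+\eta\one\{z>x\}$ moves the initial piece of $[a,a+\eta)$
of length $[z-a]_\eta$ to the right end and fixes the rest. It is therefore a
measure-preserving bijection onto the interval of length $\eta$ starting at
$a+[z-a]_\eta$. Now subtract $\eta\alpha$.
\end{proof}

Call a sequence \emph{nondegenerate} if it is stationary and ergodic and,
almost surely, the conditional law of each term given the past has full
support. If $\xi$ is nondegenerate, so is $z$ under the null.

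\begin{lemma}[coalescence]\label{lem:merge}
If $z$ is nondegenerate, then \eqref{eq:anchor} has a stationary solution
$a_t$ that is a function of $(z_u)_{u<t}$. Almost surely, every solution,
started at any time from any point, equals $a_t$ for all large $t$.
\end{lemma}
\begin{proof}
We use the construction of Loynes \cite{loynes1962}. Choose $K>0$ with
$\Pr(z_t>K)<\alpha<\Pr(z_t\ge\eta-K)$. By the ergodic theorem,
\[
\bar a_t=K+\eta\sup_{u\le t}\sum_{i=u}^{t-1}(\one\{z_i>K\}-\alpha),\qquad
\underline a_t=-K+\eta\inf_{u\le t}\sum_{i=u}^{t-1}(\one\{z_i\ge\eta-K\}-\alpha)
\]
are finite. One step of \eqref{eq:anchor} sends $\bar a_t$ to at most
$\bar a_{t+1}$, and $\underline a_t$ to at least $\underline a_{t+1}$. So the
value at time $t$ of the solution started from $\bar a_{-n}$ at time $-n$ is
nonincreasing in $n$ and at least $\underline a_t$. Its limit is the required
$a_t$.

The distance $g$ from another solution to $a_t$ never grows. It falls by at
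least $\min(g,\eta/3)$ whenever $z_t-a_t\in(\eta/3,2\eta/3)$. That event has
positive probability, so by ergodicity it occurs infinitely often.
\end{proof}

A filtered tracker is \emph{dithered} if, given the noise, $x_1$ is uniform
on $[a_1,a_1+\eta)$. It is \emph{in steady state} if, in addition, $a_1$ is
the stationary null value. It is then a monitor in the sense of
Section~\ref{sec:setting}: $x_t$ is the point of $[a_t,a_t+\eta)$ congruent
to $U_t=U_0-\eta\alpha t$ modulo $\eta$, with $U_0$ uniform.

\begin{theorem}[exact budget at every height]\label{thm:budget}
Let the noise be nondegenerate. Run a dithered filtered tracker with and
without a fault $\theta$, on the same noise and from the same $x_1$. Let
$N_T$ be the difference of the two alarm counts up to time $T$. Let
$\delta\in\mathbb R$ and $b=(1-W)\delta/\eta$.

\emph{(i)} If $\theta_t=\delta$ for all large $t$, there is an almost surely
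finite $T^*$, not depending on the dither, such that
\[
\E[N_T\mid\xi]=b\quad\text{and}\quad
N_T\in\{\lfloor b\rfloor,\lceil b\rceil\}\qquad\text{for all }T\ge T^*.
\]
The second statement holds for every value of $x_1$.

\emph{(ii)} If only $\theta_t\to\delta$, then $\E[N_T\mid\xi]\to b$ almost
surely.

\emph{(iii)} The plain tracker in steady state has $\varepsilon(v)=v/\eta$
for all $v<\eta\min(\alpha,1-\alpha)$.
\end{theorem}
\begin{proof}
Mark the faulted run by a prime. Summing \eqref{eq:filtered} gives
$N_T=(x'_{T+1}-x_{T+1})/\eta$. By Lemma~\ref{lem:round}, this integer has
conditional mean $(a'_{T+1}-a_{T+1})/\eta$ and lies at distance less than one
from it.

In case (i), $z'_t=z_t+\eta b$ for large $t$. So $a'_t-\eta b$ eventually
solves the null recursion, and it coalesces with $a_t$. In case (ii), fix
$\epsilon>0$. Eventually $|z'_t-z_t-\eta b|\le\epsilon$. From then on $a'$
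lies between solutions driven by $z+\eta b\pm\epsilon$, and these coalesce
with $a+\eta b\pm\epsilon$.

For (iii), let $a^\pm$ be the stationary solutions with $\alpha$ replaced by
$\alpha\pm v/\eta$. Monotonicity and coalescence give
$a^+_t\le a_t\le a^-_t$ for large $t$, hence for all $t$ by stationarity.
Under $\mu\in\D_v$, the recentred state $a'_t-\mu_t$ obeys the null recursion
with the extra term $-\Delta\mu_{t+1}$. It therefore stays in
$[a_t^+,a_t^-]$. Bounded increments of a stationary sequence have mean zero,
so $\E[\xi_t-a_t^\pm]_\eta=\eta\alpha\pm v$. Lemma~\ref{lem:round} now gives
$\varepsilon(v)\le v/\eta$. Under the ramp of slope $v$ the recentred state
coalesces with $a^+$, which gives equality.
\end{proof}

With $\Gamma=0$, i.i.d.\ noise, a step fault and $x_1=a_1$, part (i) gives
the pathwise identities of \cite[Theorem~1]{atarmla2026}. The unit slack
found there is a rounding error, and one initial draw makes it unbiased. That
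theorem also bounds $\E T^*$; we claim no such bound under mere ergodicity.

We now turn to arbitrary monitors. Write $\psi_t=\psi(\xi_t)$ and
$d_k=\E[e_t\psi_{t-k}]$.

\begin{lemma}[response]\label{lem:resp}
For a self-calibrating monitor, $h_k=d_0+\dots+d_k$, and for every drift
$\mu$,
\begin{equation}\label{eq:resp}
\frac{d}{d\lambda}\Pr\nolimits_{\lambda\mu}(e_t=1)\Big|_{\lambda=0}
=\sum_{k\ge0}d_k\mu_{t-k}=\sum_{k\ge0}h_k\Delta\mu_{t-k}.
\end{equation}
Moreover $\sum_k|h_k|\le A$ and $|h_0-f_0|\le I^{1/2}J^{1/4}$.
\end{lemma}
\begin{proof}
Up to time $t$, only finitely many scores are shifted. Since $f'\in L^1$,
their joint density is differentiable in $L^1$ with respect to $\lambda$,
with score $\sum_{u\le t}\mu_u\psi_u$. This gives the first equality and the
formula for $h_k$. Summation by parts gives the second equality. Taking
$\Delta\mu_{t-k}=\operatorname{sign}h_k$ for $k<t$ shows
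$\sum_{k<t}|h_k|\le A$. Finally,
$h_0-f_0=\E[(e_t-\one\{\xi_t>0\})\psi_t]$, and
$\E(e_t-\one\{\xi_t>0\})^2=\E|p_t-\alpha|\le\sqrt J$.
\end{proof}

\begin{theorem}[uncertainty relation]\label{thm:uncert}
For any self-calibrating monitor, put
\[
J_h=\frac1I\sum_{k\ge1}(h_k-h_{k-1})^2,\qquad V_h=\frac2I\sum_{k\ge0}h_k^2 .
\]
Then $J_h\le J$, $V_h\le V$, and
\[
2\,(J-J_h)(V-V_h)\;\ge\;\big(\sigma^2-h_0^2/I-J_h\big)^2 .
\]
\end{theorem}
\begin{proof}
The $\psi_u$ are centred and orthogonal, with squared norm $I$. Remove from
$e_t-\alpha$ its projection on their span:
\[
r_t=e_t-\alpha-\frac1I\sum_{k\ge0}d_k\psi_{t-k},\qquad
\hat r_t=p_t-\alpha-\frac1I\sum_{k\ge1}d_k\psi_{t-k}.
\]
Then $\hat r_t$ is the conditional mean of $r_t$ given $U$ and the noise
before $t$. Both are orthogonal to every $\psi_u$. Hence
$\E r_t^2=\sigma^2-h_0^2/I-J_h$ and $\E\hat r_t^2=J-J_h$.

Let $\Phi(L)=\E(r_1+\dots+r_L)^2$, and put $h_k=0$ for $k<0$. Orthogonality
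gives
\[
\E E_{[1,L]}^2=\frac1I\sum_{k\ge0}(h_k-h_{k-L})^2+\Phi(L).
\]
The terms with $k<L$ show that $h\in\ell^2$. The first summand on the right
therefore tends to $V_h$, and $\limsup_L\Phi(L)=V-V_h$.

For $0<\lambda<1$ let $c_L=(1-\lambda)\lambda^L$ and
\[
S_t=\sum_{j\ge1}\lambda^jr_{t-j}=\sum_{L\ge0}c_L(r_{t-1}+\dots+r_{t-L}).
\]
By stationarity, the sums of lengths $L$ and $L'$ have inner product
$\frac12(\Phi(L)+\Phi(L')-\Phi(|L-L'|))$. Also
$\sum_{|L-L'|=j}c_Lc_{L'}=2c_j/(1+\lambda)$ for $j\ge1$. So
\[
\E S_t^2=\frac{\lambda}{1+\lambda}\sum_Lc_L\Phi(L),\qquad
\limsup_{\lambda\uparrow1}\E S_t^2\le\frac{V-V_h}2 .
\]
Square the identity $S_{t+1}=\lambda(S_t+r_t)$ and take expectations:
\[
\E r_t^2=(\lambda^{-2}-1)\,\E S_t^2-2\,\E[S_t\hat r_t].
\]
Apply Cauchy--Schwarz to the last term and let $\lambda\uparrow1$. This gives
$\E r_t^2\le\sqrt{2(V-V_h)(J-J_h)}$.
\end{proof}

To show that this relation is sharp, we need monitors with a prescribed
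response. Let $m_t$ be the $\lceil(1-\alpha)M\rceil$-th smallest of
$s_{t-1},\dots,s_{t-M}$. We use the weighted one-step filter
\begin{equation}\label{eq:onestep}
Y_t=Wm_t+\sum_{j=1}^Mw_j\,\chi(s_{t-j}-m_t),\qquad W=\sum_{j=1}^Mw_j .
\end{equation}
Here $\chi\in C^2$ is bounded with two bounded derivatives,
$\E\chi(\xi_t)=0$, and $\E\chi'(\xi_t)=\E[\chi(\xi_t)\psi_t]=1$. Such
functions approximate $\psi/I$ in mean square: take a smooth compactly
supported approximation, centre it and rescale it. Put $w_k=0$ for $k>M$, and
\[
\gamma=\eta f_0,\qquad G_0=1,\qquad G_k=(1-\gamma)G_{k-1}-w_k,\qquad
\iota_t=\one\{\xi_t>0\}-\alpha-f_0\chi(\xi_t).
\]
Summing the recursion for $G$ gives $(1-W)/\eta=f_0\sum_kG_k$.

\begin{proposition}[small gain]\label{prop:small}
Fix $\chi$, a constant $C_0$ and positive speeds $v_\eta=o(\eta)$. Let
$\eta\to0$ with $C_0^{-1}\le M\eta\le C_0$ and $|w_j|\le C_0\eta$. The
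steady-state tracker with filter \eqref{eq:onestep} has the following
properties.

\emph{(i)} Uniformly in $t$, $0<v\le v_\eta$ and $\mu\in\D_v$,
\[
\Pr\nolimits_\mu(e_t=1)-\alpha=f_0\sum_{k\ge0}G_k\Delta\mu_{t-k}+o(v/\eta).
\]

\emph{(ii)} Under the null, with errors measured in $L^2$,
\begin{align*}
x_{t+1}/\eta&=\sum_{k\ge0}\big[f_0G_k\chi(\xi_{t-k})
+(1-\gamma)^k\iota_{t-k}\big]+o(\eta^{-1/2}),\\
p_t-\alpha&=\sum_{k\ge1}\big[f_0(G_k-G_{k-1})\chi(\xi_{t-k})
-\gamma(1-\gamma)^{k-1}\iota_{t-k}\big]+o(\eta^{1/2}).
\end{align*}
\end{proposition}

The proof is in Appendix~\ref{app}. The difficulty is that the error in (i)
must stay proportional to $v$, however small $v$ is, although the alarm is a
discontinuous function of the scores. Lemma~\ref{lem:round} lets us
differentiate along each noise path.

\section{The trade-off surface and the blind set}\label{sec:surface}

We measure every cost against the plain tracker of gain $1/(nf_0)$. By
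Proposition~\ref{prop:small} with $w=0$, that tracker has
\[
J\sim\frac{\sigma^2}{2n},\qquad V\sim n\sigma^2,\qquad A\sim B\sim nf_0
\qquad(n\to\infty).
\]
For $\sV<\infty$, a \emph{$\sV$-sequence} is a sequence of monitors, indexed
by $n$, with
\[
\limsup_n\frac{2nJ}{\sigma^2}\le1,\qquad
\limsup_n\frac{V}{n\sigma^2}\le\sV .
\]
Its rescaled response $H_n$ is the piecewise linear function on $[0,\infty)$
with $H_n(k/n)=h_k/f_0$. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$
and $\|H\|_S^2=\|H\|^2+\|H'\|^2$ for the Sobolev norm. The positive and
negative parts of $H$ are $H_\pm$.

\begin{theorem}[law of adaptive surveillance]\label{thm:law}
\emph{(i)} For every $\sV$-sequence, $(H_n)$ is relatively compact for
locally uniform convergence. Each limit point $H$ is absolutely continuous,
has $H(0)=1$, and satisfies
\begin{equation}\label{eq:law}
\big(1-2\kappa\|H'\|^2\big)\big(\sV-2\kappa\|H\|^2\big)\ge(1-\kappa)^2,
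\quad\text{with both factors nonnegative.}
\end{equation}

\emph{(ii)} Conversely, every such $H$ is the limit of $H_n$ for some
$\sV$-sequence of filtered trackers. Suppose also that finite numbers
$\sA_\pm\ge\int H_\pm$ and positive speeds $v_n=o(1/n)$ are given. Then the
sequence can be chosen so that
\[
\frac{A}{nf_0}\to\sA_++\sA_-,\qquad \frac{B}{nf_0}\to\sA_+-\sA_- .
\]
The first limit also holds with $\varepsilon(v)/v$ in place of $A$, uniformly
in $0<v\le v_n$. The second also holds with the exact budget $(1-W)/\eta$ of
Theorem~\ref{thm:budget} in place of $B$.
\end{theorem}
\begin{proof}
(i) Direct computation and convexity of the square give
\[
\frac{2nJ_h}{\sigma^2}=2\kappa\|H_n'\|^2,\qquad
\frac{V_h}{n\sigma^2}\ge2\kappa\|H_n\|^2 .
\]
By Theorem~\ref{thm:uncert}, $\|H_n\|_S$ is bounded, which gives compactness.
By Lemma~\ref{lem:resp}, $h_0\to f_0$. So $H(0)=1$, and the right side of the
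uncertainty relation tends to $\sigma^4(1-\kappa)^2$. Divide the relation by
$\sigma^4$ and use weak lower semicontinuity of both norms.

(ii) First take any compactly supported $C^1$ function $H$ with $H(0)=1$, and
any $\rho>0$. Set
\[
\gamma=\rho/n,\qquad G_k=H(k/n),\qquad w_k=(1-\gamma)G_{k-1}-G_k .
\]
Proposition~\ref{prop:small} applies, with $M$ proportional to $n$. Its part
(i) gives $\varepsilon(v)/v=f_0\sum|G_k|+o(n)$ uniformly in $v\le v_n$.
Together with \eqref{eq:resp}, it gives $\sum|h_k-f_0G_k|=o(n)$. So
$H_n\to H$ in $L^1$, and the four limits in the statement hold with
$\sA_\pm=\int H_\pm$.

Next, $E_{[1,L]}=(x_{L+1}-x_1)/\eta$, and the autocovariance of the first
series in Proposition~\ref{prop:small}(ii) vanishes as the lag grows. So $V$
is twice the variance of that series, up to $o(n)$. Likewise $J$ is the
variance of the second series, up to $o(1/n)$. As $\chi\to\psi/I$, the
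variances of $f_0\chi(\xi_t)$ and $\iota_t$ tend to $\kappa\sigma^2$ and
$(1-\kappa)\sigma^2$, and their covariance tends to zero. Let $n\to\infty$
and then $\chi\to\psi/I$. Riemann sums give
\begin{equation}\label{eq:JV}
\frac{2nJ}{\sigma^2}\to2\kappa\|H'\|^2+(1-\kappa)\rho,\qquad
\frac{V}{n\sigma^2}\to2\kappa\|H\|^2+\frac{1-\kappa}{\rho}.
\end{equation}
For each fixed $\chi$, $\|H_n\|_S$ is bounded as in (i), so $H_n\to H$
locally uniformly as well.

Now let $H$ be as in the statement. Put
$\rho=(1-2\kappa\|H'\|^2)/(1-\kappa)$ if $\kappa<1$, and $\rho=1$ if
$\kappa=1$. By \eqref{eq:law}, $\rho>0$ and the two limits in \eqref{eq:JV}
are at most $1$ and $\sV$. Approximate $H$ in Sobolev norm, and in $L^1$ if
it is integrable, by functions of the kind just treated. To reach prescribed
masses $\sA_\pm$, choose $\beta\in C^1_c(1,2)$ with
$\int\beta_\pm=\sA_\pm-\int H_\pm$, and add $N^{-1}\beta(\cdot/N)$ to the
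approximant. For large $N$ the two supports are disjoint, and the Sobolev
norm of the added term tends to zero. A diagonal choice of the approximant,
$N$ and $\chi$ as $n\to\infty$ completes the proof.
\end{proof}

We can now eliminate the response. For $0<\omega<\infty$ define
\begin{align*}
P_\omega&=1-\kappa+\kappa\,\frac{\sinh\omega\cosh\omega-\omega}{(\cosh\omega-1)^2},
&\sV_\omega&=P_\omega Q_\omega,\\
Q_\omega&=1-\kappa+\kappa\,
\frac{\sinh\omega\cosh\omega-4\sinh\omega+3\omega}{(\cosh\omega-1)^2},
&\sA_\omega&=P_\omega\,\frac{\sinh\omega-\omega}{\cosh\omega-1}.
\end{align*}
Extend $(\sV_\omega,\sA_\omega)$ to $[0,\infty]$ by continuity. Then
$\sV_\infty=\sA_\infty=1$ and $\sA_0=8\kappa/9$. Also $\sV_0=\infty$ if
$\kappa<1$, and $\sV_0=16/15$ if $\kappa=1$. Call a real triple
$(\sV,\sA,\sB)$ \emph{attainable} if some $\sV$-sequence has
$A/(nf_0)\to\sA$ and $B/(nf_0)\to\sB$.

\begin{theorem}[the trade-off surface]\label{thm:surface}
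A triple $(\sV,\sA,\sB)$ is attainable if and only if $\sB\le\sA$ and, for
some $\omega\in[0,\infty]$,
\[
\sV\ge\sV_\omega\qquad\text{and}\qquad\frac{\sA+\sB}2\ge\sA_\omega .
\]
Filtered trackers attain every such triple. If both displayed inequalities
are equalities and $\omega>0$, then every attaining sequence has
$H_n\to H^\omega$ locally uniformly, where
\[
H^\omega(t)=\frac{\cosh\big((\omega-t/P_\omega)_+\big)-1}{\cosh\omega-1},
\qquad H^\infty(t)=e^{-t}.
\]
\end{theorem}
\begin{proof}
For $0<\omega<\infty$ put $\lambda=1/(\cosh\omega-1)$ and
$u(s)=H^\omega(P_\omega s)$. Then $u(0)=1$, $u''=u+\lambda$ on $[0,\omega]$,
and $u=u'=0$ on $[\omega,\infty)$. Integration gives
\begin{equation}\label{eq:u}
1-\kappa+2\kappa\|u'\|^2=P_\omega,\qquad
1-\kappa+2\kappa\|u\|^2=Q_\omega,\qquad P_\omega\int u=\sA_\omega .
\end{equation}

\emph{Necessity.} Lemma~\ref{lem:resp} gives $B\le A$ and
$\sum_k(h_k)_+\le(A+B)/2$. So $\sB\le\sA$. Let $H$ be a limit point of
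$(H_n)$. By convexity and Fatou's lemma, $\int H_+\le(\sA+\sB)/2$.

For $P>0$, multiply the two factors of \eqref{eq:law} by $P$ and $1/P$. The
inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
P+\sV/P\ge2(1-\kappa)+2\kappa\,\|H(P\,\cdot)\|_S^2 .
\end{equation}
Take $P=1$ and note that $\|H\|_S^2=1+\|H'+H\|^2$. We get $\sV\ge1$, with
equality only if $H=H^\infty$. This settles the case $\sV=1$.

Next take $P=P_\omega$ and write $H(P_\omega\,\cdot)=u+g$, so that $g(0)=0$.
Integration by parts gives
\[
\|u+g\|_S^2=\|u\|_S^2+\|g\|_S^2-2\lambda\int_0^\omega g .
\]
Insert this and \eqref{eq:u} into \eqref{eq:amgm}, and multiply by
$P_\omega$:
\begin{equation}\label{eq:support}
(\sV-\sV_\omega)+4\kappa\lambda\Big(\int_0^{\omega P_\omega}H-\sA_\omega\Big)
\;\ge\;2\kappa P_\omega\|g\|_S^2\;\ge\;0 .
\end{equation}
The integral is at most $(\sA+\sB)/2$. If $1<\sV<\sV_0$, continuity provides
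$\omega$ with $\sV_\omega=\sV$, and \eqref{eq:support} gives
$(\sA+\sB)/2\ge\sA_\omega$. For any $\sV$, divide \eqref{eq:support} by
$\lambda$ and let $\omega\to0$. Since $\lambda\sim2/\omega^2$ and
$\sV_\omega=O(1/\omega)$, we get $(\sA+\sB)/2\ge\sA_0$. This settles the
remaining case $\sV\ge\sV_0$. If both inequalities of the theorem are
equalities, \eqref{eq:support} forces $g=0$, so $H^\omega$ is the only limit
point.

\emph{Sufficiency.} By \eqref{eq:u}, for $H=H^\omega$ and $\sV=\sV_\omega$
the factors in \eqref{eq:law} are $(1-\kappa)/P_\omega$ and
$(1-\kappa)P_\omega$. So \eqref{eq:law} holds for all $\sV\ge\sV_\omega$.
Moreover $H^\omega\ge0$ and $\int H^\omega=\sA_\omega$. The same conclusions
hold for $H^\infty$ and, when $\kappa=1$, for $H^0(t)=(1-3t/8)_+^2$. Apply
Theorem~\ref{thm:law}(ii) with $\sA_\pm=(\sA\pm\sB)/2$.
\end{proof}

\begin{corollary}[the place of the tracker]\label{cor:tracker}
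\emph{(i)} Every attainable triple has $\sV\ge1$, and $\sV=1$ forces
$\sA\ge1$.
\emph{(ii)} For every $\sV>1$, some triple with $\sA=\sB<1$ is attainable.
\emph{(iii)} The infimum of $\sA$ over attainable triples is $8\kappa/9$.
\end{corollary}
\begin{proof}
Parts (i) and (iii) are contained in the proof above, since
$\sA\ge(\sA+\sB)/2$. For (ii), expansion at $\omega=\infty$ gives
$1-\sA_\omega\sim2\omega e^{-\omega}$ and
$\sV_\omega-1\sim8\kappa\omega e^{-2\omega}$.
\end{proof}

The sensitivity $A$ is defined at vanishing speed. Theorem~\ref{thm:law}(ii)
shows that our monitors keep their performance at all speeds $o(1/n)$. For
Gaussian noise, the lower bound also holds at positive speeds.

\begin{proposition}[positive speeds]\label{prop:finite}
Let the noise be Gaussian, $0<\omega<\infty$ and $0<v_n=o(n^{-3/2})$. Every
$\sV_\omega$-sequence satisfies
$\liminf_n\varepsilon(v_n)/(nf_0v_n)\ge\sA_\omega$.
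\end{proposition}
\begin{proof}
Take $\mu_t=v_nt_+$ and $K=\lceil n\omega P_\omega\rceil$. The likelihood
ratio of the scores before time $K$ is $\Lambda=e^{\ell-\varsigma^2/2}$,
where $\ell=\sum_{t<K}\mu_t\psi_t$ has variance
$\varsigma^2=O(v_n^2n^3)=o(1)$. We have
\[
\Pr\nolimits_\mu(e_K=1)-\alpha=\E[(p_K-\alpha)(\Lambda-1)]
+\E\big[\Lambda\big(\bar F(q_K-\mu_K)-\bar F(q_K)\big)\big].
\]
Since $\E(\Lambda-1-\ell)^2=e^{\varsigma^2}-1-\varsigma^2$, the first term is
$\sum_{k\ge1}d_k\mu_{K-k}+O(\sqrt J\,\varsigma^2)$. Since $d_0=\E f(q_K)$,
with $f(\pm\infty)=0$, the second is $d_0\mu_K+O(\mu_K^2+\mu_K\varsigma)$.
The total is $v_n\sum_{k<K}h_k+o(nv_n)$. Along any subsequence with
$H_n\to H$, the sum divided by $nf_0$ tends to $\int_0^{\omega P_\omega}H$.
By \eqref{eq:support}, this is at least $\sA_\omega$.
\end{proof}

A window of length $L$ resolves alarm rates of order $\sqrt n/L$, hence
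speeds of order $n^{-1/2}/L$. So the proposition covers the windows $L\gg n$,
which are those of the $1/L$ law in \cite[Theorem~3]{atarmla2026}.

It remains to justify reading $2\varepsilon/A$ as the width of the blind set.
By \cite[Theorem~4]{atarmla2026}, a rule of size $\alpha$ uniformly over
$\D_v$ has worst-case power at most $\alpha$ against each
$\theta\in\D_{2v}$. Indeed, adding $\theta$ to the drift $-\theta/2$ gives
the drift $\theta/2$. Whether there is power arbitrarily close to this
frontier is left open there. Standard testing arguments settle it.

\begin{proposition}[power beyond the frontier]\label{prop:frontier}
Consider rules of size at most $\alpha$ uniformly over $\D_v$, and their
worst-case power over $\mu\in\D_v$.
\emph{(i)} Against every $\theta\notin\D_{2v}$, some rule has power greater
than $\alpha$.
\emph{(ii)} Let $\theta_t=(2v+\epsilon)t_+$ with $\epsilon\downarrow0$. The
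best power at horizon $T$ tends to $1$ if $\epsilon^2T^3\to\infty$, and is at
most $\alpha+o(1)$ if $\epsilon^2T^3\to0$.
\end{proposition}
\begin{proof}
(i) Say $\Delta\theta_t=2v+\epsilon$ with $\epsilon>0$; the other sign is
symmetric. Let $c$ be the upper $\alpha$-quantile of $\xi_t-\xi_{t-1}$, and
flag when $s_t-s_{t-1}>v+c$. The size is at most $\alpha$. The power is at
least $\Pr(\xi_t-\xi_{t-1}>c-\epsilon)>\alpha$.

(ii) Flag when $\#\{1\le t\le T:s_t>vt\}>\alpha T+\sqrt{T/\alpha}$. The count
has variance at most $T$. Its mean is at most $\alpha T$ without the fault.
With the fault, its mean is at least $\alpha T+cT\min(\epsilon T,1)$ for some
$c>0$. Chebyshev's inequality gives the size and the power. Conversely, under
the drift $-vt$ the faulted scores are shifted by $\epsilon t$ from those of
the admissible drift $vt$. The squared Hellinger distance between the two
laws is $O(I\epsilon^2T^3)$.
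\end{proof}

\begin{remark}[other tolerance classes]
Theorem~\ref{thm:law} describes the possible responses without reference to a
drift class. By \eqref{eq:resp}, the response fixes the first-order effect of
every drift and every fault. Changing the class therefore changes only the
functional of $H$ to be optimized under \eqref{eq:law}. We have solved that
deterministic problem for speed classes.
\end{remark}

\section{Numerical evaluation}\label{sec:numbers}

The numbers below evaluate the closed forms; we report no simulations. We use
the setting of \cite{atarmla2026}, unit-variance Gaussian noise with
$\alpha=0.1$. Then $f_0=0.1755$ and $\kappa=0.3422$.

\textbf{The surface.} Table~\ref{tab:surface} lists points on the optimal
curve. At $\omega=3$, one percent more count variance buys tolerance of
drifts $21\%$ faster. At $\omega=2$, the figures are $4.8\%$ and $44\%$.

\begin{table}[h]
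\centering\small
\begin{tabular}{lcccccc}
\toprule
$\omega$ & $\infty$ (tracker) & 3 & 2 & 1 & 0.5 & $\to0$\\
\midrule
fluctuation $\sV_\omega$ & 1 & 1.010 & 1.048 & 1.263 & 1.812 & $\infty$\\
sensitivity and budget $\sA_\omega$ & 1 & 0.824 & 0.695 & 0.517 & 0.413 & 0.304\\
tolerated speed $1/\sA_\omega$ & 1 & 1.21 & 1.44 & 1.94 & 2.42 & 3.29\\
\midrule
relative gain $1/P_\omega$ & 1 & 0.939 & 0.847 & 0.624 & 0.400 & 0\\
filter weight $W$ & 0 & 0.226 & 0.411 & 0.677 & 0.835 & 1\\
\bottomrule
\end{tabular}
\caption{The optimal curve, relative to a plain tracker with the same
calibration error. The last two rows describe the attaining monitor.}
\label{tab:surface}
\end{table}

\textbf{The monitors.} The construction in Theorem~\ref{thm:law} gives
$\gamma=\eta f_0=1/(nP_\omega)$ and, to leading order, the weights
\[
w_k=\gamma\,\frac{1-e^{-(\omega-\gamma k)}}{\cosh\omega-1},
\qquad 1\le k\le\omega/\gamma .
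\]
For Gaussian noise $\psi/I$ is affine, so the filter is a smoothly clipped
moving average.

\section{Related work}\label{sec:related}

\textbf{Self-calibrating monitors.} The budget, the fluctuation of the
certificate and the manufactured blind set are notions of
\cite{atarmla2026}, as is the conjecture. The identities there concern the
tracker alone, and the fluctuation constant comes from a linearization.
Proposition~\ref{prop:small} controls the error of that linearization. For
the plain tracker, a Gaussian limit of the stationary law is proved in
\cite{wei2025}.

\textbf{Online conformal prediction.} The telescoping guarantee is due to
Gibbs and Cand\`es \cite{gibbs2021}. Adding a forecast to the tracker is due
to Angelopoulos, Cand\`es and Tibshirani \cite{pid2023};
Theorem~\ref{thm:surface} says which forecasts are optimal in the location
model. The closest lower bounds we know are recent. Gui, Barber and Ma
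\cite{gui2026} show that keeping $|E_{[1,T]}|=O(T^{1-\beta})$ on all streams
costs a cumulative conditional error of order $T^{\max(1/2,\beta)}$. Liu
\cite{liu2026} finds the orders of the cost of a hard one-sided quota. Liang,
Ren and Chen \cite{liang2026} give minimax rates for conditional error under
drift. These results determine rates, under criteria different from ours, and
their algorithms do not know the score law. In a narrower model, we obtain
exact constants for four costs jointly.

\textbf{Balance and predictability.} Running the proof of
Theorem~\ref{thm:uncert} without the projection gives $2JV\ge\sigma^4$. This
is a form of the conflict between balance and predictability in biased-coin
designs \cite{efron1971,smith1984,mcnulty2026}, and we do not claim it as
new. Our addition is the dependence on the response, which brings in drift
and evidence.

\textbf{Information inequalities.} Bounding a variance below by a squared
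response is the Cram\'er--Rao argument, known in physics as a
fluctuation--response inequality \cite{dechant2020}. It gives $J_h\le J$ and
$V_h\le V$. Exact bias--variance curves for linear functionals are due to Low
\cite{low1995}. The endpoint $8/9$ is the constant in the inequality
$|H(0)|^3\le\frac94\|H'\|^2\int|H|$ of Sz.-Nagy \cite{nagy1941}.

\textbf{Tools.} Recursion \eqref{eq:anchor} is, up to a shift of the state,
the implicit gradient step for the pinball loss; see \cite{kulis2010} for
implicit updates. Unbiased rounding by a uniform dither is classical
\cite{schuchman1964}. We have not found the exact link between the two, given
in Lemma~\ref{lem:round}, in earlier work. The filter \eqref{eq:onestep} is a
weighted one-step estimator \cite{vaart1998}. Differentiating along sample
paths, as in the appendix, is the method of perturbation analysis
\cite{glasserman1991}.

\section{Discussion}\label{sec:discussion}

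\textbf{Which costs are unavoidable.} The inequality $B\le A$ holds for every
self-calibrating monitor. To first order, the budget per unit height times
the blind speed is thus at most $2\varepsilon$, and the tracker meets this
bound. The tracker's fixed ratio between budget and fluctuation is particular
to it: the triple $(1,\sA,\sA)$ is attainable for every $\sA\ge1$.

\textbf{Design consequences.} At a given calibration error, the plain tracker
has the quietest possible certificate. When drift tolerance also matters, a
filter should be added, because the first gains cost almost no fluctuation.
Equivalently, at the same budget and blind set, the monitor with parameter
$\omega$ multiplies the tracker's calibration error by $\sA_\omega$ and its
count variance by $\sV_\omega/\sA_\omega$.

\textbf{Limitations.} Theorems~\ref{thm:budget} and~\ref{thm:uncert} are
nonasymptotic, but the surface is a limit as $J\to0$. It concerns
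time-invariant threshold monitors, scalar i.i.d.\ noise and additive changes.
For a general monitor, $A$ and $B$ describe small perturbations. We prove the
lower bound at positive speeds only in the setting of
Proposition~\ref{prop:finite}, and we do not bound what a general monitor can
extract from a large jump. The optimal filter uses the shape of the noise
density, although its long-run guarantee and its budget identity do not.

\textbf{Outlook.} Two questions remain. One is the surface at faster speeds,
where a monitor can detect the drift and change its gain in response. The
other is the surface under dependent noise, where the budget identity still
holds but the past also predicts the next score.

\appendix
\section{Deferred arguments}\label{app}

We prove Proposition~\ref{prop:small}. Here probabilities refer to the
monitor run under a drift $\mu\in\D_v$ with $0\le v\le v_\eta$, and $\eta$ is
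small. Positive constants $c,C$ depend only on $f,\alpha,\chi,C_0$ and may
change from line to line. All estimates are uniform in $t$, $v$ and $\mu$.
Put $\zeta=\sqrt\eta+v/\eta=o(1)$ and $\mathcal G_t=\sigma(\xi_u:u<t)$. Note
that $\sum_j|w_j|\le C$.

\textbf{The filter is small.} Let $m^0_t$ be the order statistic $m_t$
computed from the noise alone. Then $|m_t-\mu_t-m_t^0|\le Mv$. Since $f$ is
continuous and positive, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr(|m_t^0|>y)\le Ce^{-cy^2/\eta},\qquad0\le y\le1 .
\end{equation}
The same bound holds for any sum of $M$ independent centred terms of size
$O(\eta)$, such as $Y^0_t=\sum_jw_j\chi(\xi_{t-j})$. Put
$\tilde Y_t=Y_t-W\mu_t$ and $y_t=\min(|\tilde Y_t|,1)$. From
\eqref{eq:onestep},
$|\tilde Y_t|\le C(|m_t^0|+v/\eta)+|Y^0_t|$. Hence $\E y_t^4\le C\zeta^4$.
The variable $y_t$ is $\mathcal G_t$-measurable and independent of
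$\mathcal G_{t-M}$.

\textbf{Stability of the recentred state.} Let $X_t=a_t-(1-W)\mu_t$, so that
$z_t-a_t=\xi_t-\tilde Y_t-X_t$. By \eqref{eq:anchor} and the boundedness of
$f$, we have $|X_{t+1}-X_t|\le C\eta$ and
\[
\E[X_{t+1}-X_t\mid\mathcal G_t]
=\eta(\bar F(X_t)-\alpha)+O\big(\eta(y_t+\zeta)\big).
\]
Let $\Psi(x)=\sinh^4x$ and $\Psi_t=\Psi(X_t)$. The function
$\bar F(x)-\alpha$ has the sign of $-x$ and modulus at least $c|\tanh x|$. So
$\Psi'(x)(\bar F(x)-\alpha)\le-c\Psi(x)$. Also
$0\le\Psi''\le16\sinh^2\cosh^2$. For any $\epsilon>0$, $y\ge0$ and
$|x'-x|\le C\eta$, Young's inequality gives
\[
|\Psi'(x)|\,y\le\epsilon\Psi(x)+C_\epsilon y^4\cosh^4x,\qquad
\eta\Psi''(x')\le\epsilon\Psi(x)+C_\epsilon\eta^2\cosh^4x .
\]
Since $\cosh^4\le2(1+\Psi)$ and $\eta^2\le\zeta^4$, Taylor's formula yields
\begin{equation}\label{eq:drift}
\E[\Psi_{t+1}\mid\mathcal G_t]\le(1-c\eta)\Psi_t
+C\eta(y_t^4+\zeta^4)(1+\Psi_t).
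\end{equation}
Because $|X_t-X_{t-M}|\le C$, the ratio of $1+\Psi_t$ to $1+\Psi_{t-M}$ lies
between two positive constants. Independence then gives
$\E[y_t^4(1+\Psi_t)]\le C\zeta^4\E(1+\Psi_t)$. For small $\zeta$ it follows
that
\[
\E\Psi_{t+1}\le(1-c\eta)\E\Psi_t+C\eta\zeta^4 .
\]
Apply this first with $v=0$ to the solution started from $a_0=0$, setting
$X_t=0$ for $t<0$. Its moments are finite, so $\E\Psi_t\le C\eta^2$ for all
$t$. By Lemma~\ref{lem:merge} it converges in law to the stationary solution,
which inherits the bound by Fatou's lemma. The drifted run agrees with the
stationary one for $t\le0$. Iterating from there,
\begin{equation}\label{eq:moment}
\E X_t^4\le\E\Psi_t\le C\zeta^4\qquad\text{for all }t .
\end{equation}

\textbf{Resets.} Call $R_t=\{0<z_t-a_t<\eta\}$ a \emph{reset}. On this event
$a_{t+1}=z_t-\eta\alpha$. Its conditional probability is
\[
\pi_t=\Pr(R_t\mid\mathcal G_t)=\int_0^\eta f(X_t+\tilde Y_t+y)\,dy\le C\eta .
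\]
Since $X_t+\tilde Y_t\to0$ in probability, $\E|\pi_t-\gamma|=o(\eta)$. For
every small enough constant $c_1>0$ we also have
$\pi_t\ge c_1\eta(1-\Psi_t-y_t^4)$. Indeed, the right side is positive only
if $|X_t|<1$ and $|\tilde Y_t|<1$. Combining this with \eqref{eq:drift}, for
$c_1$ small,
\begin{align*}
\E[(1+\Psi_{t+1})\one_{R_t^c}\mid\mathcal G_t]
&\le\E[1+\Psi_{t+1}\mid\mathcal G_t]-\pi_t\\
&\le\big(1-c_1\eta+C\eta(y_t^4+\zeta^4)\big)(1+\Psi_t).
\end{align*}
Fix a time $u$. Let $\Omega_t\in\mathcal G_t$ be the event of no reset in
$[u,t)$, and put $Z_t=\E[(1+\Psi_t)\one_{\Omega_t}]$. Since
$\Omega_t\subset\Omega_{t-M}$, the same independence argument gives
\[
Z_{t+1}\le(1-c_1\eta)Z_t+C\eta\zeta^4Z_{t-M},\qquad t\ge u .
\]
We claim that $Z_t\le2(1-c_1\eta/2)^{t-u}$. For $t\le u$ this follows from
\eqref{eq:moment}. The induction step holds because
$C\zeta^4(1-c_1\eta/2)^{-M}\le c_1/2$ for small $\eta$.

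Let $\tau_t$ be the least $k\ge1$ such that $R_{t-k}$ occurs. We have shown
\begin{equation}\label{eq:age}
\Pr(\tau_t>k)\le2e^{-c\eta k}.
\end{equation}
Moreover $\Pr(\Omega_{t+1})=(1-\gamma)\Pr(\Omega_t)+o(\eta)$ for $t\ge u$.
Summing the errors geometrically gives
$\Pr(\tau_t>k)=(1-\gamma)^k+o(1)$, uniformly in $k$. Now
$\Pr(R_t,\tau_t>k)=\E[\pi_t\one\{\tau_t>k\}]$. So each term of the next sum
is uniformly $o(1)$, and by \eqref{eq:age} it is at most $Ce^{-c\eta k}$.
Therefore
\begin{equation}\label{eq:palm}
\sum_{k\ge0}\big|\eta^{-1}\Pr(R_t,\tau_t>k)-f_0(1-\gamma)^k\big|=o(1/\eta).
\end{equation}

\textbf{The response to a drift.} Run the monitor under $\lambda\mu$, for
$0\le\lambda\le1$, on a fixed noise path. All estimates above apply to each
$\lambda$. The variables $z_u$ and $a_u$ are Lipschitz in $\lambda$, and we
denote their derivatives by dots. These vanish for $u\le0$. For each
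$\lambda$, almost surely no $z_u-a_u$ equals $0$ or $\eta$. So, for almost
every pair of $\lambda$ and noise path, \eqref{eq:anchor} gives
$\dot a_{u+1}=\dot z_u$ on $R_u$ and $\dot a_{u+1}=\dot a_u$ otherwise. Hence
$\dot a_t=\dot z_{t-\tau_t}$. By Lemma~\ref{lem:round} and Fubini's theorem,
\begin{equation}\label{eq:ipa}
\Pr\nolimits_\mu(e_t=1)-\alpha=\frac1\eta\int_0^1
\E_{\lambda\mu}\big[\one_{R_t}(\dot z_t-\dot z_{t-\tau_t})\big]\,d\lambda .
\end{equation}
Differentiating \eqref{eq:onestep} gives $\dot z_u=\nu_u-D_u$, where
\[
\nu_u=\mu_u-\sum_jw_j\mu_{u-j},\qquad
D_u=\sum_jw_j\big(\chi'(s_{u-j}-m_u)-1\big)(\mu_{u-j}-\dot m_u).
\]
The derivative $\dot m_u$ is one of $\mu_{u-1},\dots,\mu_{u-M}$. So
$|D_u|\le Cv/\eta$ always.

For a better bound, replace $\chi'(s_{u-j}-m_u)$ by $\chi'(\xi_{u-j})$. This
changes $D_u$ by at most $C(|m^0_u|+v/\eta)v/\eta$. Then split
$\mu_{u-j}-\dot m_u$ into $\mu_{u-j}-\mu_u$, which is deterministic, and
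$\mu_u-\dot m_u$, which does not depend on $j$. Each resulting sum is
$O(v/\eta)$ times a sum of independent centred terms of size $O(\eta)$. By
\eqref{eq:hoeff} with $y=\eta^{1/4}$,
\[
|D_u|\le C(\eta^{1/4}+v/\eta)\,v/\eta=o(v/\eta)
\]
outside an event of probability $Ce^{-c/\sqrt\eta}$. Take a union bound over
$t-\eta^{-2}\le u\le t$, and use \eqref{eq:age} for the event
$\tau_t>\eta^{-2}$. As $\Pr(R_t)\le C\eta$, the terms $D_t$ and
$D_{t-\tau_t}$ contribute $o(v/\eta)$ to \eqref{eq:ipa}.

For the remaining terms,
$\nu_t-\nu_{t-\tau_t}=\sum_{k\ge0}\one\{\tau_t>k\}\Delta\nu_{t-k}$ and
$|\Delta\nu_u|\le Cv$. By \eqref{eq:palm}, the right side of \eqref{eq:ipa}
equals
\[
f_0\sum_{k\ge0}(1-\gamma)^k\Delta\nu_{t-k}+o(v/\eta).
\]
Since $G_k=(1-\gamma)^k-\sum_{j=1}^kw_j(1-\gamma)^{k-j}$, this sum is
$\sum_kG_k\Delta\mu_{t-k}$. Part (i) follows.

\textbf{Linearization under the null.} Now let $v=0$. By \eqref{eq:moment},
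Lemma~\ref{lem:round} and Hoeffding's inequality, $x_t$, $y_t$ and $Y^0_t$
are $O(\sqrt\eta)$ in $L^4$. Taylor's formula gives
\[
Y_t-Y_t^0=-m_t\sum_jw_j(\chi'(\xi_{t-j})-1)+O(m_t^2),
\]
which is $O(\eta)$ in probability. Put
\[
g_t=p_t-\alpha+f_0(x_t+Y^0_t),\qquad\text{where }p_t=\bar F(x_t+Y_t).
\]
As $\bar F'(0)=-f_0$, the ratio $g_t/\sqrt\eta$ tends to zero in probability.
It is bounded in $L^4$, because $|g_t|\le C(|x_t|+y_t+|Y^0_t|)$. So
$g_t=o(\sqrt\eta)$ in $L^2$.

Let $n_t=(e_t-p_t)-(\one\{\xi_t>0\}-\alpha)$. These are martingale
differences for the filtration generated by the dither and the noise, and
$\E n_t^2\le\E|p_t-\alpha|=o(1)$. The update \eqref{eq:filtered} reads
\[
\frac{x_{t+1}}\eta=(1-\gamma)\frac{x_t}\eta
+f_0\big(\chi(\xi_t)-Y^0_t\big)+\iota_t+g_t+n_t .
\]
Iterate it into the past, which is valid in $L^2$ by stationarity. The terms
$g_t$ contribute $o(\sqrt\eta)/\gamma$ by the triangle inequality. The terms
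$n_t$ contribute $o(1)/\sqrt\gamma$ by orthogonality. Both are
$o(\eta^{-1/2})$, and the other terms form the first series in (ii).
Substitute that series into $p_t-\alpha=-f_0(x_t+Y_t^0)+g_t$ and use
$-\gamma G_{k-1}-w_k=G_k-G_{k-1}$. This gives the second series.
\hfill$\square$

\end{document}
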